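\documentclass[11pt,oneside]{article}
\usepackage[top=1in, bottom=1.2in, left=1.1in, right=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fx}{\mathsf{f}}
\newcommand{\Fx}{\mathsf{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\AvN}{\frac{1}{N}\sum_{i=1}^{N}}
\newcommand{\AvT}{\frac{1}{T}\sum_{t=1}^{T}}
\newcommand{\AvNT}{\frac{1}{NT}\sum_{i=1}^{N}\sum_{t=1}^{T}}

\begin{document}

\title{\textbf{A Short Proof of Asymptotic Normality for Two-Step Quantile Panel Estimators, With or Without Smoothing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Huo (2019) derived the limit distribution of a smoothed two-step estimator for quantile panel data models when both panel dimensions grow at the same rate. We give a short, self-contained proof of their theorem, and correct the formulas for the bias and covariance along the way. The mean of the objective function is computed by leaving one observation out, and its fluctuations are bounded by two applications of one elementary maximal inequality. The resulting quadratic approximation yields consistency, the rate and the limit law. No derivative of the kernel and no lower bound on the bandwidth is used. The same proof therefore shows that Canay (2011)'s unsmoothed estimator has the same limit distribution.
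\end{abstract}

\section{Introduction}

Quantile regression with individual effects goes back to \citet{koenker}. For a panel of $N$ individuals and $T$ periods, \citet{kato} and \citet{ggv} proved that the fixed effects estimator is asymptotically normal when $T$ grows faster than $N$; \citet{gk} found its bias for $N\asymp T$ after smoothing the check function as in \citet{horowitz}; and recently \citet{ahw} and \citet{cw} obtained the bias without smoothing. In all of these papers the coefficients and the individual effects are estimated jointly.

A cheaper procedure, due to \citet{canay}, estimates the individual effects by least squares and then runs a pooled quantile regression. After \citet{bg} found errors in its asymptotic theory, \citet{ch} proposed to smooth the second step. Their main result, Theorem 2, says that the smoothed estimator is asymptotically normal with an explicit bias of order $1/T$ when $N/T\to\kappa^2>0$.\footnote{All statement numbers and all comments on formulas refer to the November 2019 arXiv version. We have not compared it with the journal version.}

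Their argument, the only one we know of, has several layers. A separate theorem establishes consistency. The first order condition is then expanded to second order in the coefficients and the $N$ individual effects, which involves three derivatives of the kernel. The terms of this expansion are controlled by the uniform consistency of the estimated effects and by uniform convergence rates for kernel averages, whose proof is deferred to \citet{gk}. These rates deteriorate as the bandwidth shrinks, so the bandwidth has to be bounded from below.

This paper shows that all of these layers can be removed by working with the objective function, which is Lipschitz uniformly in the bandwidth. Two observations suffice. First, a time average is linear in each observation, so the \emph{expected} objective function can be computed by conditioning on the other periods. This gives the whole bias. Second, the loss is linear away from zero, so only a small fraction of the observations contribute to the error of linearization. Averaging over $t$ and then over $i$ makes the centred error negligible. The only probabilistic tools are moment bounds for independent sums, symmetrization, Khintchine's inequality and Lyapunov's central limit theorem.

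Several ideas are borrowed. Treating the mean and the centred part of individual remainders separately is the approach of \citet{ggv}, who trace it to \citet{vcc}. It is also central to \citet{ahw} and \citet{cw}, the works closest to ours in method, which compute the mean of a profiled score exactly by rank or leave-one-out arguments. Those papers study a different estimator and rely on the convexity of its criterion, which the smoothed criterion lacks. Our maximal inequality is Nemirovski's inequality on a grid, proved by symmetrization as in \citet{dumbgen}. The passage from a quadratic approximation to the minimizer follows \citet{pollard}.

Section 2 recalls the estimator and rewrites its objective function. Section 3 states the theorem and compares it with the original statement, and Section 4 concludes. The Appendix contains the complete proof.

\section{Revisiting Chen and Huo (2019)'s Estimator}

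\subsection{The Model and Estimator}

The model is
\[ Y_{it}=\beta(U_{it})'W_{it}+\alpha_{0i},\qquad W_{it}=[1,X_{it}']',\qquad X_{it}\in\mathbb{R}^d, \]
where $U_{it}$ is uniform on $[0,1]$ given $X_{it}$, the map $\tau\mapsto\beta(\tau)'W_{it}$ is strictly increasing, and $\Ex[\beta(U_{it})]=\lambda_0=[0,\theta_0']'$. The analysis is conditional on the effects $\alpha_{0i}$. Fix $\tau\in(0,1)$ and set
\[ \delta=\beta(\tau)-\lambda_0,\qquad u_{it}=Y_{it}-\beta(\tau)'W_{it}-\alpha_{0i},\qquad \epsilon_{it}=Y_{it}-\theta_0'X_{it}-\alpha_{0i}. \]
Let $\Fx_i(\cdot|X_{it})$ and $\fx_i(\cdot|X_{it})$ be the conditional distribution function and density of $u_{it}$. The model enters the proof only through
\begin{equation}\label{model}
\Fx_i(0|X_{it})=\tau,\qquad \Ex[\epsilon_{it}|X_{it}]=0,\qquad \epsilon_{it}=u_{it}+\delta'W_{it}.
\end{equation}

Write $\bar Y_i,\bar X_i,\bar\epsilon_i$ for time averages and $\ddot X_{it}=X_{it}-\bar X_i$. The first step computes
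\[ \hat\theta=\Big(\sum_{i,t}\ddot X_{it}\ddot X_{it}'\Big)^{-1}\sum_{i,t}\ddot X_{it}Y_{it},\qquad \hat\alpha_i=\bar Y_i-\hat\theta'\bar X_i. \]
For a continuous kernel $k$ supported on $[-1,1]$ and a bandwidth $h>0$, let $K(z)=1-\int_{-\infty}^z k(u)du$ and $\varrho_h(u)=[\tau-K(u/h)]u$. The second step takes any measurable selection
\[ \hat\beta(\tau)\in\argmin_{\beta\in\mathbb{R}^{d+1}}\ \sum_{i,t}\varrho_h(Y_{it}-\beta'W_{it}-\hat\alpha_i). \]
We also allow $h=0$, with $\varrho_0(u)=u\psi(u)$ and $\psi(u)=\tau-\mathbf{1}\{u\le0\}$. This case is the estimator of \citet{canay}.

\subsection{Decomposition of the Objective Function}

Put $\hat v=\hat\beta(\tau)-\beta(\tau)$, $\hat a=\hat\theta-\theta_0$ and $s_i(a)=\bar\epsilon_i-\bar X_i'a$. Then
\begin{equation}\label{alpha}
\hat\alpha_i-\alpha_{0i}=s_i(\hat a),
\end{equation}
so $\hat v$ minimizes $L(\cdot,\hat a)$, where
\[ L(v,a)=\AvN L_i(v,a),\qquad L_i(v,a)=\AvT\Big[\varrho_h\big(u_{it}-s_i(a)-W_{it}'v\big)-\varrho_h\big(u_{it}-s_i(a)\big)\Big]. \]
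The $L_i$ are independent random functions of a parameter $(v,a)$ of fixed dimension. The proof approximates $\Ex L$ (Lemma \ref{lem:mean}) and $L-\Ex L$ (Lemma \ref{lem:fluct}) uniformly in $(v,a)$, and only then substitutes $a=\hat a$.

\section{The Main Result}

\subsection{Asymptotic Distribution}

Let $\mu_i=\Ex[X_{it}]$, $\tilde X_{it}=X_{it}-\mu_i$, $\sigma_i^2=\Ex[\epsilon_{it}^2]$, and
\[ \Sigma_i=\Ex[\fx_i(0|X_{it})W_{it}W_{it}'],\qquad \gamma_i=\Ex[\fx_i(0|X_{it})W_{it}],\qquad \eta_i=\Ex[\fx_i^{(1)}(0|X_{it})W_{it}], \]
\[ \Sigma=\lim_{N\to\infty}\AvN\Sigma_i,\qquad \bA=\lim_{N\to\infty}\AvN\gamma_i\mu_i',\qquad \bB=\lim_{N\to\infty}\AvN\Ex[\tilde X_{it}\tilde X_{it}']. \]
As in \citet{ch}, these limits and those in the theorem are taken to exist.

\begin{ass}\label{ass1}
For some positive constants $C$ and $\underline\rho$:\\
(i) The pairs $(u_{it},X_{it})$ are independent across $i$ and $t$, and identically distributed across $t$.\\
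(ii) The smallest eigenvalue of every $\Sigma_i$ is at least $\underline\rho$, and $\bB$ is positive definite.\\
(iii) $\|X_{it}\|\le C$ and $\Ex[u_{it}^4]\le C$.
\end{ass}

\begin{ass}\label{ass2}
For some integer $q\ge4$:\\
(i) The derivatives of $\fx_i(u|x)$ in $u$ of orders $1,\dots,q$ are bounded uniformly in $i,u,x$.\\
(ii) $\int k(z)dz=1$ and $\int z^jk(z)dz=0$ for $j=1,\dots,q-1$.\\
(iii) $N/T\to\kappa^2$ with $0<\kappa<\infty$, and $h\ge0$ satisfies $Th^q\to0$.
\end{ass}

These conditions follow from Assumptions 1 and 2 of \citet{ch}.\footnote{Their Assumption 1(i) does not spell out independence over $t$. They state it in the discussion following that assumption and use it in their proofs.} In particular, their bandwidth $h\asymp T^{-c}$ with $1/q<c<1/3$ satisfies $Th^q\to0$. We need neither the restriction $c<1/3$ nor their condition that $\beta(\cdot)$ is bounded.

\begin{thm}\label{main}
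Define
\[ Z_{it}=\psi(u_{it})W_{it}-\big(\gamma_i-\bA\bB^{-1}\tilde X_{it}\big)\epsilon_{it},\qquad \Omega=\lim_{N\to\infty}\AvN\Ex[Z_{it}Z_{it}'], \]
\[ b=\lambda_0-\beta(\tau)-\frac12\,\Sigma^{-1}\lim_{N\to\infty}\AvN\eta_i\sigma_i^2. \]
If Assumptions \ref{ass1} and \ref{ass2} hold, then $\hat\beta(\tau)$ exists with probability tending to one as $N,T\to\infty$, and
\begin{equation}\label{bahadur}
\sqrt{NT}\big(\hat\beta(\tau)-\beta(\tau)\big)=\Sigma^{-1}\frac{1}{\sqrt{NT}}\sum_{i,t}Z_{it}+\sqrt{\frac NT}\,b+o_P(1)\ \overset{d}{\to}\ \mathcal N\big(\kappa b,\Sigma^{-1}\Omega\Sigma^{-1}\big).
\end{equation}
\end{thm}

\noindent\textbf{Remark 1}: This is Theorem 2 of \citet{ch} with three algebraic slips corrected. To compare the two, put $G_{it}=\gamma_i-\bA\bB^{-1}\tilde X_{it}$. By \eqref{model},
\[ \Ex[Z_{it}Z_{it}']=\tau(1-\tau)\Ex[W_{it}W_{it}']+\Ex[\epsilon_{it}^2G_{it}G_{it}']-\Ex\big[\psi(u_{it})u_{it}(W_{it}G_{it}'+G_{it}W_{it}')\big]. \]
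Reading each of their cross terms $2M$ as $M+M'$, the differences are the following.
\begin{itemize}
\item[(a)] Their $b$ has $+\frac12$ in place of $-\frac12$. Their Lemma 2 gives $\eta_i$ as the limit of $\Ex[\varrho_h'''(u_{it})W_{it}]$, whereas integration by parts gives $-\eta_i$.
\item[(b)] Their $\Omega$ has $\bA\bB^{-1}\bA'$ in place of $\bA\bB^{-1}\Sigma_\theta\bB^{-1}\bA'$, where $\Sigma_\theta=\lim N^{-1}\sum_i\Ex[\epsilon_{it}^2\tilde X_{it}\tilde X_{it}']$. The correct term does appear in their proof.
\item[(c)] Their term $\gamma_i\Ex[\tilde X_{it}'\epsilon_{it}^2]\bB^{-1}\bA'$ has the opposite sign, because $\bar X_i'\hat a$ enters their version of \eqref{alpha} with the opposite sign.
\end{itemize}

\noindent\textbf{Remark 2}: The printed formulas fail even in a location model. Let $X_{it}$ be uniform on $[0,1]$, and let $\epsilon_{it}$ be independent of $X_{it}$ with variance $\sigma^2$, $\tau$-quantile $z$ and a smooth density $g$. Then $\bA\ne0$, $\Sigma_\theta=\sigma^2\bB$, and the first entry of $b$ is $-z-\sigma^2g'(z)/(2g(z))$. If $g$ is positive exactly on a bounded interval, the model meets all the conditions of \citet{ch}. Their bias is then incorrect whenever $g'(z)\ne0$, and their covariance whenever $\sigma^2\ne1$.

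The standard normal density gives an independent check of the sign. Here $\epsilon_{it}-\bar\epsilon_i\sim\mathcal N(0,1-1/T)$ has $\tau$-quantile $z-z/(2T)+O(T^{-2})$. This agrees with our value $-z/2$, while the printed formula gives $-3z/2$. \qed

\subsection{Smoothing and Bias Correction}

Neither $Z_{it}$ nor $b$ depends on $h$. Hence the smoothed estimator and Canay's estimator differ by $o_P((NT)^{-1/2})$. In particular, when $N\asymp T$, Canay's estimator has no component of order $T^{-3/4}$, which is the possibility that motivated smoothing in \citet{ch}.

The theorem also justifies the split-panel jackknife of \citet{dj} for both estimators. For even $T$, let $\hat\beta_1(\tau)$ and $\hat\beta_2(\tau)$ be computed from the first and last $T/2$ periods. By \eqref{bahadur} each has bias term $2b/T$, and their linear terms average to that of $\hat\beta(\tau)$. Therefore
\[ \sqrt{NT}\Big(2\hat\beta(\tau)-\tfrac12\big[\hat\beta_1(\tau)+\hat\beta_2(\tau)\big]-\beta(\tau)\Big)\overset{d}{\to}\mathcal N\big(0,\Sigma^{-1}\Omega\Sigma^{-1}\big). \]

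\section{Conclusion}

The limit distribution of the two-step estimator follows from a single quadratic approximation of its objective function. Taylor's formula is applied only to the distribution of the errors, so the smoothness of the loss plays no role. Both the leave-one-out calculation and the maximal inequality use independence over time, and serially dependent panels would need an additional argument.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Main Result}

Assumptions \ref{ass1} and \ref{ass2} are in force and $T$ is large. Constants in $\lesssim$ and $O(\cdot)$ are nonrandom and uniform in $i,t,N,T,h$ and in all function arguments. Errors are measured by the weight $w$ on the set $\mathcal D$, where
\[ w(v)=\|v\|^2+T^{-2},\qquad \mathcal D=\{(v,a):\|v\|\le1,\ \|a\|\le T^{-3/4}\}. \]
Note that $\|v\|\le Tw(v)$. By independence, $\Ex[\bar\epsilon_i^4]$ and $\Ex\|\bar X_i-\mu_i\|^4$ are $O(T^{-2})$. The densities $\fx_i$ are uniformly bounded, because they are uniformly Lipschitz and integrate to one.

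Let $\psi_h(u)=\varrho_h'(u)=\tau-K(u/h)+(u/h)k(u/h)$ for $h>0$, and let $\psi_0=\psi$. Then $|\psi_h|\lesssim1$, $\psi_h(u)=\psi(u)$ for $|u|>h$, and $|\varrho_h-\varrho_0|\lesssim h$. We use two further facts about the loss:
\begin{align}
\varrho_h(u-x)-\varrho_h(u)&=-x\int_0^1\psi_h(u-\omega x)\,d\omega, \label{ftc}\\
\Ex[\psi_h(\ell u_{it}-y)|X_{it}]&=\tau-\Fx_i(y/\ell\,|X_{it})+O(h^q),\qquad y\in\mathbb R,\ \ell\in[1/2,1]. \label{kernel}
\end{align}
The first is the fundamental theorem of calculus, as in \citet{knight}. The second is exact for $h=0$. For $h>0$ and $\ell=1$ its left side equals
\[ \tau-\int k(z)\Fx_i(y+hz|X_{it})\,dz+h\int zk(z)\fx_i(y+hz|X_{it})\,dz. \]
In the Taylor expansion of this expression in $h$, the terms of orders $1,\dots,q-1$ vanish by Assumption \ref{ass2}(ii), and the remainder is $O(h^q)$. General $\ell$ follows from $\psi_h(\ell u-y)=\psi_{h/\ell}(u-y/\ell)$.

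\begin{lemma}[First step]\label{lem:first}
$\hat a=\bB^{-1}(NT)^{-1}\sum_{i,t}\tilde X_{it}\epsilon_{it}+o_P(T^{-1})=O_P(T^{-1})$.
\end{lemma}

\begin{proof}
The normal equations read
\[ \Big[\AvNT\tilde X_{it}\tilde X_{it}'-\AvN(\bar X_i-\mu_i)(\bar X_i-\mu_i)'\Big]\hat a=\AvNT\tilde X_{it}\epsilon_{it}-\AvN(\bar X_i-\mu_i)\bar\epsilon_i. \]
The matrix in brackets is $\bB+o_P(1)$. Both terms on the right are averages of independent centred vectors, with second moments $O(N^{-1}T^{-1})$ and $O(N^{-1}T^{-2})$ respectively. The claim follows since $N\asymp T$.
\end{proof}

\begin{lemma}[Mean]\label{lem:mean}
Uniformly in $i$ and $(v,a)\in\mathcal D$,
\[ \Ex L_i(v,a)=\frac12v'\Sigma_iv+v'\Big(\frac{\Sigma_i\delta}{T}+\frac{\eta_i\sigma_i^2}{2T}-\gamma_i\mu_i'a\Big)+w(v)\big[O(\|v\|)+o(1)\big]. \]
\end{lemma}

\begin{proof}
Fix $t$ and $\omega\in[0,1]$, and let $\ell=1-1/T$. Separating $\epsilon_{it}=u_{it}+\delta'W_{it}$ from $\bar\epsilon_i$ gives $u_{it}-s_i(a)-\omega W_{it}'v=\ell u_{it}-y$, where
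\[ y=e+x,\qquad e=\frac1T\sum_{j\ne t}\epsilon_{ij},\qquad x=W_{it}'(\omega v+\delta/T)-\bar X_i'a. \]
Given $X_{it}$ and the data of the other periods, $y$ is fixed and $u_{it}$ has distribution $\Fx_i(\cdot|X_{it})$. So \eqref{kernel} and Taylor's formula yield
\begin{equation}\label{taylor}
-\Ex[\psi_h(\ell u_{it}-y)W_{it}]=\Ex\Big[\Big(\fx_i(0|X_{it})\frac{y}{\ell}+\fx_i^{(1)}(0|X_{it})\frac{y^2}{2\ell^2}\Big)W_{it}\Big]+O(\Ex|y|^3+h^q).
\end{equation}
The variable $x$ is a function of the regressors, and $x^2\lesssim\Delta:=\|v\|^2+T^{-3/2}$. The variable $e$ has mean zero given all the regressors and is independent of $X_{it}$, with $\Ex[e^2]=\ell\sigma_i^2/T$ and $\Ex[e^4]\lesssim T^{-2}$. Also $\Ex[\bar X_i|X_{it}]=\mu_i+\tilde X_{it}/T$. Hence
\[ \Ex[y|X_{it}]=W_{it}'(\omega v+\delta/T)-\mu_i'a+O(\Delta),\qquad \Ex[y^2|X_{it}]=\sigma_i^2/T+O(\Delta),\qquad \Ex|y|^3\lesssim\Delta. \]
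Replacing $\ell$ by $1$ on the right of \eqref{taylor} costs $O(\|v\|/T+T^{-7/4})=O(\Delta)$. Thus \eqref{taylor} equals
\[ \Sigma_i(\omega v+\delta/T)-\gamma_i\mu_i'a+\eta_i\sigma_i^2/(2T)+O(\Delta+h^q). \]
By \eqref{ftc}, multiplying by $v'$ and integrating over $\omega$ gives $\Ex L_i(v,a)$. The error is of order $\|v\|(\Delta+h^q)\le w(v)(\|v\|+T^{-1/2}+Th^q)$.
\end{proof}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $g_1,\dots,g_n$ be independent random functions on a subset of $[-1,1]^m$, with $m$ fixed, whose Lipschitz constants have second moments $O(T^6)$. Then
\[ \Ex\sup_z\Big|\frac1n\sum_{j=1}^n\big(g_j(z)-\Ex g_j(z)\big)\Big|^2\lesssim\frac{\log T}{n}\,\max_j\,\Ex\sup_z g_j(z)^2+T^{-2}. \]
\end{lemma}

\begin{proof}
At the cost of the term $T^{-2}$, restrict $z$ to a $T^{-4}$-net with $J\lesssim T^{4m}$ points. By symmetrization, at the cost of a factor $4$, replace $g_j-\Ex g_j$ by $\xi_jg_j$, where the $\xi_j$ are independent random signs. Khintchine's inequality states that $(\Ex|\sum_j\xi_jc_j|^p)^{2/p}\le p\sum_jc_j^2$ for $p\ge2$. Conditionally on the $g_j$, it gives
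\[ \Ex_\xi\max_z\Big|\sum_j\xi_jg_j(z)\Big|^2\le\Big(\sum_z\Ex_\xi\Big|\sum_j\xi_jg_j(z)\Big|^p\Big)^{2/p}\le pJ^{2/p}\sum_j\sup_zg_j(z)^2. \]
Take $p=\log T$, so that $J^{2/p}\lesssim1$.
\end{proof}

\begin{lemma}[Fluctuation]\label{lem:fluct}
Uniformly in $(v,a)\in\mathcal D$,
\[ L(v,a)-\Ex L(v,a)=-v'\AvNT\big[\psi(u_{it})W_{it}-\gamma_i\epsilon_{it}\big]+w(v)\,o_P(1). \]
\end{lemma}

\begin{proof}
Define
\begin{align*}
r_{it}(v,s)&=\varrho_h(u_{it}-s-W_{it}'v)-\varrho_h(u_{it}-s)+\psi(u_{it})W_{it}'v,\\
R_i(v,a)&=\AvT r_{it}(v,s_i(a))-\bar\epsilon_i\gamma_i'v=L_i(v,a)+v'\AvT\big[\psi(u_{it})W_{it}-\gamma_i\epsilon_{it}\big].
\end{align*}
Since $\Ex R_i=\Ex L_i$, we must show that $N^{-1}\sum_i(R_i-\Ex R_i)/w$ is uniformly $o_P(1)$. We apply Lemma \ref{lem:max} first to $r_{it}/w$ and then to $R_i/w$. Its hypothesis holds because $1/w$ is bounded by $T^2$ and is $T^3$-Lipschitz, while for $\|v\|\le1$ the values and Lipschitz constants of $r_{it}$ and $R_i$ are $O(1)$ and $O(1+|\bar\epsilon_i|)$ respectively. Let $\zeta=T^{-1/(2q)}$, so that $h\le\zeta$ and $\zeta^{-2}\le T^{1/4}$.

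\medskip\noindent\textbf{Step 1: averaging over $t$.} Let $\|v\|\le1$ and $|s|\le\zeta$. By \eqref{ftc},
\begin{equation}\label{rint}
r_{it}(v,s)=W_{it}'v\int_0^1\big[\psi(u_{it})-\psi_h(u_{it}-s-\omega W_{it}'v)\big]d\omega.
\end{equation}
Thus $|r_{it}|\lesssim|W_{it}'v|\lesssim Tw(v)$ always. If $|u_{it}|>3\zeta$, the integrand vanishes unless $|W_{it}'v|>\zeta$, so $|r_{it}|\lesssim|W_{it}'v|^2/\zeta\lesssim w(v)/\zeta$. Hence
\[ \sup_{v,s}|r_{it}(v,s)|/w(v)\lesssim T\,\mathbf 1\{|u_{it}|\le3\zeta\}+\zeta^{-1}. \]
The right side has second moment $O(T^2\zeta)$, because $u_{it}$ has a bounded density. By Lemma \ref{lem:max},
\[ M_i:=\sup_{\|v\|\le1,\,|s|\le\zeta}\frac{1}{w(v)}\Big|\AvT\big[r_{it}(v,s)-\Ex r_{it}(v,s)\big]\Big|\qquad\text{satisfies}\qquad\Ex[M_i^2]\lesssim T\zeta\log T. \]
Moreover, \eqref{rint}, \eqref{kernel} and $\Fx_i(y|X_{it})=\tau+\fx_i(0|X_{it})y+O(y^2)$ give
\begin{equation}\label{rmean}
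|\Ex r_{it}(v,s)-s\gamma_i'v|\lesssim\|v\|\big(\|v\|+s^2+h^q\big)\lesssim w(v)(1+Ts^2).
\end{equation}

\medskip\noindent\textbf{Step 2: averaging over $i$.} Let $(v,a)\in\mathcal D$. If $|\bar\epsilon_i|\le\zeta/2$, then $|s_i(a)|\le\zeta$. The definition of $M_i$, the bound \eqref{rmean} and $|s_i(a)-\bar\epsilon_i|\lesssim T^{-3/4}$ then give $|R_i|/w\lesssim M_i+T\bar\epsilon_i^2+T^{1/4}$. If $|\bar\epsilon_i|>\zeta/2$, then $|R_i|/w\lesssim T(1+|\bar\epsilon_i|)\lesssim T\bar\epsilon_i^2/\zeta^2$. In both cases
\[ \sup_{\mathcal D}|R_i|/w\lesssim M_i+T^{1/4}(1+T\bar\epsilon_i^2). \]
The right side has second moment $O(T\zeta\log T+T^{1/2})=O(T\zeta\log T)$. By Lemma \ref{lem:max},
\[ \Ex\sup_{\mathcal D}\Big|\AvN\frac{R_i-\Ex R_i}{w}\Big|^2\lesssim\frac TN\,\zeta(\log T)^2+T^{-2}\to0. \qedhere \]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Let $v^*=\Sigma^{-1}(NT)^{-1}\sum_{i,t}Z_{it}+b/T$. The $Z_{it}$ are independent and centred, with bounded fourth moments. Lyapunov's theorem gives $\sqrt{NT}\,v^*\overset{d}{\to}\mathcal N(\kappa b,\Sigma^{-1}\Omega\Sigma^{-1})$, and in particular $v^*=O_P(T^{-1})$. It remains to show that $\hat v-v^*=o_P(T^{-1})$.

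\medskip\noindent\textbf{Step 1: quadratic approximation.} By Lemma \ref{lem:first}, $\|\hat a\|\le T^{-3/4}$ with probability tending to one, so Lemmas \ref{lem:mean} and \ref{lem:fluct} can be evaluated at $a=\hat a$. Insert the expansion of $\hat a$ and replace the averages of $\Sigma_i$, $\eta_i\sigma_i^2$ and $\gamma_i\mu_i'$ by their limits. This costs $(\|v\|^2+\|v\|/T)\,o_P(1)=w(v)\,o_P(1)$. Hence, uniformly in $\|v\|\le1$,
\begin{equation}\label{quad}
L(v,\hat a)=\tfrac12v'\Sigma v-v'\Sigma v^*+w(v)\big[O(\|v\|)+o_P(1)\big].
\end{equation}

\medskip\noindent\textbf{Step 2: consistency.} Fix any sufficiently small $\nu>0$. By \eqref{quad}, with probability tending to one, $L(v,\hat a)\ge\underline\rho\nu^2/4$ on the sphere $\|v\|=\nu$. Since $|\varrho_h-\varrho_0|\lesssim h$, the function $L(\cdot,\hat a)$ is everywhere within $O(h)$ of a convex function that vanishes at $0$. Convexity along rays then gives
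\[ L(v,\hat a)\ge\underline\rho\nu^2/4-O(h)>0=L(0,\hat a)\qquad\text{for all }\|v\|\ge\nu. \]
So the continuous function $L(\cdot,\hat a)$ attains its minimum, and every minimizer has norm less than $\nu$. Thus $\hat v=o_P(1)$.

\medskip\noindent\textbf{Step 3: conclusion.} Apply \eqref{quad} to both sides of $L(\hat v,\hat a)\le L(v^*,\hat a)$. Since $\hat v=o_P(1)$ and $v^*=O_P(T^{-1})$,
\[ \tfrac12\underline\rho\,\|\hat v-v^*\|^2\le\tfrac12(\hat v-v^*)'\Sigma(\hat v-v^*)\le o_P(1)\big[w(\hat v)+w(v^*)\big]\le o_P(1)\big[\|\hat v-v^*\|^2+T^{-2}\big]. \]
Therefore $\hat v-v^*=o_P(T^{-1})$, which proves \eqref{bahadur}.
\end{proof}

\end{document}
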